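# The Price of Fragmentation in Ride-Pooling: An Infinite Hierarchy of Scaling Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ride-pooling platforms save vehicle miles by combining trips, and the savings shrink when the trips are divided among competing firms. We study how this loss scales in a static Euclidean model. Trips form a Poisson process of mean size $\theta$, with a bounded density, in a convex planar city. Vehicles have a fixed capacity $c\ge2$, and riders do not change vehicles.

We attach to each demand a *pooling index* $\sigma\in(0,1]$, defined by a fluid linear program. For every such demand, the expected optimal mileage exceeds its fluid value by $\Omega(\theta^{\kappa})$, where $\kappa=(3+3\sigma)/(5+3\sigma)$. This bound is tight up to a factor $\theta^{o(1)}$ for piecewise smooth zone-to-zone demands whose index is stable under small perturbations. It is also tight for a dense set of demands at each value of the index.

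The Price of Fragmentation obeys the same bounds, the lower one after averaging over the market size. Infinitely many exponents between $3/5$ and $3/4$ occur for stable demands. Without pooling, the Price of Fragmentation in this model is $O(\sqrt{\theta\log\theta})$.

## 1. Introduction

Cities look to shared rides as a way to keep the convenience of a car while putting fewer vehicles on the road. Mobility-on-Demand (MoD) platforms can arrange such rides at scale, and studies of taxi data show large potential savings [2, 13]. These savings depend on density. The more requests a platform sees, the better it can combine them. A city served by several independent platforms therefore drives more miles than it would under a single one.

Séjourné, Samaranayake and Banerjee [14] named this loss the *Price of Fragmentation* (PoF). They studied single-rider vehicles on a fixed network of stations, where the whole loss comes from rebalancing empty vehicles. With demand scaled by $\theta$ and split at random in spatially uniform shares, they found two regimes: the PoF either decays exponentially or grows like $\sqrt\theta$. They closed by predicting that the loss would be larger under ride-pooling.

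Two difficulties stand in the way of testing this prediction. First, the cost under pooling is the optimum of a dial-a-ride problem. A seat can pass from one rider to the next while other riders stay on board, so useful combinations of trips can be arbitrarily large. Second, the part of the cost that is linear in $\theta$ does not depend on the number of firms. The PoF is decided entirely by the second-order term.

We show that this term has infinitely many regimes. The regime depends on how many times the demand allows each seat of a full vehicle to be handed over during one straight run.

### 1.1 Summary of our Results

Let $X(\theta)$ be the expected optimal mileage minus its fluid value. We call it the *overhead*. The results below concern the model of Section 2, with a fixed capacity $c\ge2$ and a bounded trip density $p$. In Section 4.1 we define the pooling index $\sigma(p)\in(0,1]$, and we set
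$$\kappa(p)=\frac{3+3\sigma(p)}{5+3\sigma(p)}\in\Big(\frac35,\frac34\Big].$$

- **A lower bound for every demand.** We have $X(\theta)=\Omega(\theta^{\kappa(p)})$, with no restriction on the form of the routes (Theorem 4.2).
- **A matching upper bound.** We have $X(\theta)=\theta^{\kappa(p)+o(1)}$ when the fluid program has a smooth solution, in a sense made precise in Section 4.3 (Theorem 4.4). The same conclusion holds for every piecewise smooth zone-to-zone demand with a stable index, and for an $L^1$-dense set of demands at each value of the index (Theorem 4.5).
- **Infinitely many stable regimes.** For each $m\ge2$, an explicit corridor demand has exponent
$$\frac{3(cm+c-2)}{5cm+3c-8},$$
as do all its small smooth relative perturbations (Proposition 5.1). For two seats these exponents are $2/3,\ 9/14,\ 12/19,\dots$, decreasing to $3/5$. Demands that are continuous and positive on the whole city have the largest exponent, $3/4$ (Proposition 5.2).

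The PoF inherits these exponents (Corollary 4.6). Its upper bound holds at every large market size, while its lower bound is proved for an average over market sizes. In this averaged sense the prediction of [14] holds for every bounded density: pooling increases the PoF by a power of $\theta$.

### 1.2 Related Work

The cost of splitting a market has been measured on taxi data, with and without shared rides [9, 18]. Economies of scale in pooling have also been studied through approximate models of particular dispatch rules [5]. Our results concern optimal routes.

The probabilistic analysis of dial-a-ride begins with Stein [15], for unlimited capacity. Treleaven, Pavone and Frazzoli [16] treat unit capacity, where the second-order term is a bipartite matching problem [1, 4]. See Xu [17] for recent work on matching distinct distributions. For larger capacities, Olsen [10] obtains first-order results by grouping trips with similar origins and destinations. Proposition 3.1 uses that idea.

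When all trips share a depot, the leading term is due to Haimovich and Rinnooy Kan [7], and Rhee [11] finds a second term of order $\sqrt\theta$ for uniform demand in a disc. We know of no published counterpart of our results for general origins and destinations.

Our upper bound draws on the theory of combinatorial designs. The index of a run is a reparametrization of the 2-density of a graph [12]. We use the hypergraph matching theorem of Ehard, Glock and Joos [6] and the concentration inequality of Kim and Vu [8]. The ideas of passing leftovers through shrinking stages and reweighting to restore regularity come from iterative absorption [3]. Here the stages are successively coarser spatial resolutions, and conservation of flow supplies the weights.

## 2. Setting and Preliminaries

### 2.1 Basic setting

**City Model.** The city is a compact convex set $\mathcal C\subset\mathbb R^2$ with nonempty interior and diameter at most $1$. Distances are Euclidean.

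**Demand Model.** Let $p$ be a bounded probability density on $\mathcal C\times\mathcal C$. The demand $\Lambda^\theta$ is a Poisson process with intensity $\theta p$. Trip $i$ has origin $x_i$, destination $y_i$ and unit direction $e_i$. Since $p$ is bounded, trips shorter than $\lambda$ have mass $O(\lambda^2)$.

**Supply and Rebalancing.** A *tour* is a closed unit-speed path $\Gamma:[0,|\Gamma|]\to\mathcal C$. Each trip $i$ that it serves occupies a *ride* $[t_i^-,t_i^+)\subset[0,|\Gamma|)$, with $\Gamma(t_i^-)=x_i$ and $\Gamma(t_i^+)=y_i$. No time may belong to more than $c$ rides.

The *vehicle mileage* $VM(\Lambda)$ is the least total length of tours serving all trips in $\Lambda$. Tours are closed, so this includes rebalancing. As in [14], the cost is computed ex post and there are no time windows.

For a signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the supremum of $\int u\,d\mu$ over 1-Lipschitz functions $u$. This is the optimal cost of transporting its negative part to its positive part. The fluid rebalancing cost is
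$$RC(p)=\max_{u\text{ 1-Lipschitz}}\int\big(u(x)-u(y)\big)\,p(x,y)\,dx\,dy .$$
We fix a maximizer $u$ defined on all of $\mathbb R^2$. The overhead is
$$X(\theta)=\mathbb E\,VM(\Lambda^\theta)-\frac\theta c\Big(\int|y-x|\,p+RC(p)\Big).$$

We need two accounting facts. For the first, color the rides of each tour with $c$ *seats* so that rides in one seat are disjoint. An *empty stretch* is a maximal time interval in which a given seat is unoccupied. The *waste* of ride $i$ is $t_i^+-t_i^--|y_i-x_i|$. The waste of an empty stretch $[t,t']$ is $t'-t-u(\Gamma(t'))+u(\Gamma(t))$. Both are nonnegative.

**Lemma 2.1.** *The total waste of an optimal solution has expectation $cX(\theta)$. In particular, $X(\theta)\ge0$.*

*Proof.* The increments of $u$ around a closed tour sum to zero. The total waste is therefore $c\,VM-\sum_i\big(|y_i-x_i|+u(x_i)-u(y_i)\big)$. Take expectations. ∎

For the second, a *group* $g$ is a set of trips together with an open path that serves them, starting and ending empty. If the path has length $d_g$ and goes from $x_g$ to $y_g$, the *defect* of $g$ is
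$$\Big|c\,d_g-\sum_{i\in g}|y_i-x_i|\Big|+\Big\|c(\delta_{x_g}-\delta_{y_g})-\sum_{i\in g}(\delta_{x_i}-\delta_{y_i})\Big\|.$$

**Lemma 2.2.** *If $\Lambda^\theta$ can be partitioned into groups with expected total defect $D$, then $cX(\theta)\le D+O(\sqrt{\theta\log\theta})$.*

*Proof.* Join the ends of the paths to their starts by a minimum-cost matching. This produces closed tours at an extra cost of $\|\sum_g(\delta_{x_g}-\delta_{y_g})\|$. By the triangle inequality, $c\,VM$ is at most the total defect plus
$$\sum_i|y_i-x_i|+\Big\|\sum_i(\delta_{x_i}-\delta_{y_i})\Big\|.$$
For $n$ independent points $z_i$ with any law $\mu$ on a bounded planar set, $\mathbb E\|\sum_i\delta_{z_i}-n\mu\|=O(\sqrt{n\log(n+1)})$ [4, Section 5]. Apply this to the origins and to the destinations. The last norm then has expectation at most $\theta RC(p)+O(\sqrt{\theta\log\theta})$. ∎

### 2.2 The Price of Fragmentation

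There are $k\ge2$ firms, with fixed market shares $\rho_1,\dots,\rho_k>0$ summing to one. Each trip independently chooses firm $a$ with probability $\rho_a$, and each firm routes its own fleet optimally.

**Definition 2.3 (Price of Fragmentation).** The PoF $\gamma^\theta$ is the expected total mileage of the firms minus that of a monopolist. By Poisson thinning,
$$\gamma^\theta=\sum_aX(\rho_a\theta)-X(\theta).$$
The *averaged PoF* is $\bar\gamma^\theta=\theta\int_\theta^\infty\gamma^t\,t^{-2}\,dt$.

Thus $\bar\gamma^\theta$ is the mean PoF at market size $\theta/U$, with $U$ uniform on $(0,1)$. We have $\gamma^\theta\ge0$, since a monopolist can copy the firms' tours.

For $c=1$, loaded miles do not depend on the split, so $\gamma^\theta$ is the excess rebalancing cost considered in [14]. Single trips then have zero defect, and Lemma 2.2 gives $\gamma^\theta=O(\sqrt{\theta\log\theta})$.

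From now on $c\ge2$. Constants may depend on $\mathcal C$, $p$, $c$ and the shares.

## 3. Warm up: Pairs and Chains

The simplest way to pool is to combine nearly identical trips.

**Proposition 3.1.** *Any $n$ trips can be partitioned into groups of total defect $O(n^{3/4})$. Hence $X(\theta)=O(\theta^{3/4})$.*

*Proof.* View the trips as points of $\mathbb R^4$. Visiting cubes of side $n^{-1/4}$ in snake order gives a path of length $O(n^{3/4})$ through all of them. Cut it into blocks of $c$ consecutive trips. Serve each block by visiting its origins and then its destinations. The defect of a full block is at most a constant times the length of its part of the path. The last block has defect $O(1)$. ∎

The following heuristic, for two seats, shows how one might do better. Suppose a vehicle fills up, drives nearly straight while riders replace one another, and then empties. If it serves $L$ trips, those trips form a cycle with $L$ stops.

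To keep the waste below $r$, the two trip ends at each stop must lie within distance about $r$. This has probability about $r^2$ per stop. Each of the $L-2$ intermediate stops must also lie near the line of travel. A sideways offset $w$ costs only about $w^2$, so an offset of $\sqrt r$ is allowed.

There are therefore about $\theta^Lr^{2L+(L-2)/2}$ suitable cycles. Serving everyone takes order $\theta$ of them, which suggests
$$r\approx\theta^{-\frac{2(L-1)}{5L-2}},\qquad X(\theta)\approx\theta r=\theta^{\frac{3L}{5L-2}} .$$

The exponent is $3/4$ for $L=2$ and falls toward $3/5$ as $L$ grows. Three tasks remain. We must identify the chain lengths that a demand permits, show that arbitrary routes cannot do better, and assemble the available cycles into a partition of almost all trips.

## 4. Price of Fragmentation: The General Setting

### 4.1 The pooling index

A *shape* is a list $(m_1,\dots,m_c)$ of positive integers. We identify it with the directed graph $H=(V,E)$ in which a start vertex is joined to an end vertex by $c$ internally disjoint paths, of lengths $m_1,\dots,m_c$. The paths are the seats, the vertices are stops, and the edges are trips. The *index* of the shape is
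$$\sigma(H)=\max_{S\subset\{1,\dots,c\},\ |S|\ge2}\ \frac{|S|-1}{\sum_{a\in S}m_a-1}.$$

For two seats and $L$ trips, the index is $1/(L-1)$. In general it is below $1$ exactly when at most one $m_a$ equals $1$, and then $H$ is a simple graph. The possible indices form a set $\Sigma\subset(0,1]$ whose only accumulation point is $0$.

An oriented line $\ell=(\varphi,h)$ consists of the points $se_\varphi+he_\varphi^\perp$, where $e_\varphi=(\cos\varphi,\sin\varphi)$. A trip has *line coordinates* $(\ell,s,t)$ with $s<t$, and
$$dx\,dy=(t-s)\,d\varphi\,dh\,ds\,dt.$$

A *run* of shape $H$ places the vertices inside $\mathcal C$, at positions $s_v$ on one line, with $s_v<s_{v'}$ for each edge $vv'$. A *plan* $Q$ is a measure on runs. Its *trip marginal* $p_Q$ is the measure on trips obtained by counting every edge of every run.

**Definition 4.1 (Pooling index).** For $\sigma\in\Sigma$, let $\mathrm{cov}_\sigma(p)$ be the value of the linear program
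$$\sup\big\{\text{mass of }p_Q:\ p_Q\le p,\ Q\text{ uses only shapes of index at most }\sigma\big\}.$$
The *pooling index* is $\sigma(p)=\min\{\sigma\in\Sigma:\mathrm{cov}_\sigma(p)=1\}$. The index of an unnormalized density is that of its normalization.

The minimum exists. Runs made of $c$ identical trips give $\mathrm{cov}_1(p)=1$. On the other hand, a run contains at most $c/\lambda$ trips of length at least $\lambda$. If its index is below $\lambda/(2c)$, at least half of its trips are shorter than $\lambda$. Hence $\mathrm{cov}_\sigma(p)=O(\lambda^2)$ for such $\sigma$.

### 4.2 A lower bound for every demand

**Theorem 4.2.** *For every bounded density $p$ and every $c\ge2$, we have $X(\theta)=\Omega(\theta^{\kappa(p)})$.*

*Proof.* Write $\sigma=\sigma(p)$, and suppose that $X(\theta)=o(\theta^{\kappa(p)})$ along some sequence. Along it, choose $\tau$ and $r$ with
$$X(\theta)/\theta\ll\tau\ll r\ll\theta^{-2/(5+3\sigma)},$$
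where $\ll$ means that the ratio tends to zero. Put $r'=\sqrt{\tau r}$ and $\zeta=(\tau/r)^{1/8}$. Fix a small $\lambda>0$ and take optimal tours. We will extract a plan of index below $\sigma$ that covers mass $1-O(\lambda)$.

If ride $i$ has waste at most $\tau$, every subinterval $[t,t']$ of it satisfies
$$e_i\cdot(\Gamma(t')-\Gamma(t))\ge t'-t-\tau,\qquad|\Gamma(t')-\Gamma(t)-(t'-t)e_i|\le\sqrt{2\tau(t'-t)}.\tag{1}$$
So two such rides that overlap for a time $d$ have directions within $O(\sqrt{\tau/d})$ of each other.

*Step 1: Discarding exceptional rides.* Call trip $i$ *aligned* if
$$u(z+re_i)-u(z)\ge(1-\zeta)r\quad\text{for }z=x_i\text{ or }z=y_i.$$
Aligned trips have mass $O(\sqrt\zeta)$. Indeed, for almost every pair $(z,e)$ satisfying this inequality, $e\cdot\nabla u(z+tre)\ge1-2\zeta$ for at least half of all $t\in[0,1]$. At any one point, the directions with this property have measure $O(\sqrt\zeta)$. The claim follows by Fubini's theorem, since $(x_i,e_i)$ and $(y_i,e_i)$ have bounded densities.

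Call a ride *bad* if its trip is aligned or shorter than $\lambda$, or if its waste exceeds $\tau$. Call an empty stretch bad if its waste exceeds $\tau$. By Lemma 2.1, the expected number of bad intervals is $O(\lambda^2\theta)+o(\theta)$.

The *window* of ride $i$ is the part of its tour within time $3$ of $t_i^-$. The ride is *clean* if no bad interval meets its window.

A bad interval $J$ has length at most $1$ plus its waste. It meets the windows of $O((1+|J|)/\lambda)$ rides of length at least $\lambda$. The expected number of rides that are not clean is therefore $O(\lambda\theta)+o(\theta)$, where the first constant is independent of $\lambda$. In Steps 2 and 3, constants may depend on $\lambda$.

*Step 2: Clean rides lie in approximate runs.* Link two rides of a tour if they overlap for time at least $r$. Call the connected components *clusters*.

Let $i$ be clean. Only $O(1)$ rides meet its window, and none is bad. Let $\mathcal K$ be the component of $i$ among those rides. The union of the rides in $\mathcal K$ is an interval $[t_*,t^*)$, and their directions are within $o(1)$ of $e_i$.

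Split this interval into $O(1)$ pieces, each inside a ride of $\mathcal K$, and apply (1). This gives
$$1\ge e_i\cdot(\Gamma(t^*)-\Gamma(t_*))\ge(1-o(1))(t^*-t_*)-o(1).$$
Hence $t^*-t_*\le2$ for large $\theta$. Every ride meeting $[t_*,t^*)$ therefore meets the window, so $\mathcal K$ is the whole cluster of $i$.

We claim that no seat stays empty for time $r$ during a ride $j\in\mathcal K$. Otherwise, let $t$ be the first time in the intersection of that empty stretch with ride $j$. The stretch is not bad, so (1) gives
$$u(\Gamma(t)+re_j)-u(\Gamma(t))\ge r-O(r').$$
There are two cases.

- If $t-t_j^-\le r'$, then $\Gamma(t)$ is within $r'$ of $x_j$. Since $r'/r\ll\zeta$, trip $j$ is aligned.
- Otherwise the stretch begins at $t$ with the drop-off of some trip $j'$, whose ride overlaps ride $j$ for time at least $r'$. Then $\Gamma(t)=y_{j'}$ and $|e_j-e_{j'}|=O((\tau/r)^{1/4})\ll\zeta$. So $j'$ is aligned.

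Both cases contradict the fact that $i$ is clean.

Every empty stretch, and every ride outside $\mathcal K$, thus meets $[t_*,t^*)$ in time $O(r)$. So in each seat, the rides of $\mathcal K$ cover all but $O(r)$ of this interval. Since $t^*-t_*\ge\lambda$, every seat contains such a ride. Counting these rides by seat assigns a shape to $\mathcal K$.

*Step 3: Few clusters have index at least $\sigma$.* Such a cluster has $s\ge2$ seats that hold $n$ rides in total, with $s-1\ge\sigma(n-1)$. Put $m=n-s$.

List $t_*$, $t^*$ and the $m$ non-final drop-off times of these seats in increasing order. Let $z_0,\dots,z_{m+1}$ be the positions of the vehicle at these times. After moving $z_0$ and $z_{m+1}$ by $O(r)$, each $z_a$ is one of the $2n$ trip ends. Each of the other $n+s-2$ trip ends lies within $O(r)$ of some $z_a$.

An inner stop $z_a$ belongs to one of the $s$ seats. In any other of these seats, a single ride covers the journey from $z_{a-1}$ to $z_{a+1}$, up to time $O(r)$. By (1),
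$$|z_a-z_{a-1}|+|z_{a+1}-z_a|-|z_{a+1}-z_{a-1}|=O(r).$$
Let $\beta_a=|z_{a+1}-z_a|\le1$, and let $\alpha_a$ be the turning angle at $z_a$. The left side is at least $\beta_{a-1}\beta_a(1-\cos\alpha_a)/2$. Hence
$$|\alpha_a|=O\Big(\sqrt{r/(\beta_{a-1}\beta_a)}\Big).$$

Use polar coordinates for the steps $z_{a+1}-z_a$. The Jacobian $\prod_a\beta_a$ cancels these denominators, so the possible lists $(z_a)$ have volume $O(r^{m/2})$.

There are $O(1)$ combinatorial patterns, and $p$ is bounded. The expected number of such $n$-tuples of trips is therefore at most a constant times
$$\theta^nr^{2(n+s-2)+(n-s)/2}=\theta^nr^{(5(n-1)+3(s-1))/2}\le\theta\big(\theta r^{(5+3\sigma)/2}\big)^{n-1}=o(\theta).$$

*Step 4: Passing to a plan.* Keep the clusters that contain a clean ride and have index below $\sigma$. They are disjoint and have finitely many shapes. By Steps 1 and 3, they contain at least $(1-O(\lambda)-o(1))\theta$ trips in expectation.

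Record each cluster as a list of trips, and divide the expected counting measure of these lists by $\theta$. By compactness, a subsequence converges weakly. By Step 2, the limit $Q$ is supported on exact runs. It satisfies $p_Q\le p$ and covers mass $1-O(\lambda)$.

Let $\sigma'$ be the largest element of $\Sigma$ below $\sigma$. Letting $\lambda\to0$ gives $\mathrm{cov}_{\sigma'}(p)=1$, which contradicts the definition of $\sigma(p)$. ∎

### 4.3 A matching upper bound

A *box* of shape $H$ is a set of runs of the form $R\times\prod_{v\in V}I_v$, where $R$ is a rectangle in the coordinates $(\varphi,h)$ and the $I_v$ are intervals. It is *separated* if the closures of the $I_v$ are pairwise disjoint.

We call $p$ *regular* if $p=p_Q$ for a plan $Q$ that is a finite sum of measures of the following kind. Each lives on a separated box of index at most $\sigma(p)$, and has a strictly positive $C^\infty$ density on the closure of that box.

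Covering a $1-o(1)$ fraction of the trips would not be enough, because the rest are served at the higher rate of Proposition 3.1. The next lemma reduces the leftover much further, by relaxing the spatial tolerance in stages. It is proved in Appendix A.

**Lemma 4.3 (Assembly).** *Fix $\sigma,\varepsilon\in(0,1)$ and a shape $H$ of index at most $\sigma$. For every sufficiently large fixed integer $T$, the following holds as $\theta\to\infty$.*

*Let $b\ge2$ be an integer with $b^T\le\theta$, and put $N_j=b^{3T-2j}$ for $0\le j\le T$. Give each vertex $v$ a probability space with measure $\nu_v$. At each level $j$, let this space be partitioned into $N_j$ cells of equal measure, with each partition refining the next. For each edge $vv'$, let the trips of type $vv'$ form an independent Poisson process of intensity $M\nu_v\otimes\nu_{v'}$, where*
$$2\theta^\varepsilon N_0^{1+\sigma}\le M\le\theta .$$
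*A level-$j$ copy of $H$ consists of one trip of each type, such that all trip ends at each vertex lie in one level-$j$ cell.*

*With probability $1-O(\theta^{-3})$, all but $O(Mb^{-T})$ trips can be partitioned into copies of levels $0,\dots,T$, with each level-$j$ cell used by $O(Mb^{-j}/N_j)$ level-$j$ copies.*

**Theorem 4.4.** *If $p$ is regular, then $X(\theta)=\theta^{\kappa(p)+o(1)}$. If $\sigma(p)=1$, then $X(\theta)=\Theta(\theta^{3/4})$, whether or not $p$ is regular.*

*Proof.* The lower bounds are Theorem 4.2, and Proposition 3.1 settles the case $\sigma(p)=1$. Assume that $\sigma=\sigma(p)<1$.

Let $L$ bound the number of edges, and hence of vertices, of the shapes in the plan. Fix a small $\varepsilon>0$, on which constants may now depend. Take $T$ large enough for Lemma 4.3 to apply to all these shapes, and set
$$b=\Big\lfloor\theta^{\frac{1-(L+4)\varepsilon}{(5+3\sigma)T}}\Big\rfloor,\qquad w=b^{-T}.$$
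Then $N_0=w^{-3}$ and $w\ge\theta^{-1/5}$.

*Step 1: Replacing lines by strips.* Consider one box, with density $\psi$. Replace the integral over lines by a Riemann sum on the lattice of mesh $w\theta^{-\varepsilon}$. Then move each stop sideways by an independent offset with density $\chi_w=w^{-1}\chi(\cdot/w)$. Here $\chi$ is a fixed smooth probability density supported in $[-1,1]$.

We claim that this changes the trip marginal by $O(w)$ in $L^1$. Fix an edge $vv'$. Let $\Psi(\ell,s,t)$ be the corresponding marginal of $\psi$, extended by zero. The new density at a trip $(x,y)$ is
$$(w\theta^{-\varepsilon})^2\sum_{\ell=(\varphi,h)}\Psi(\ell,x\cdot e_\varphi,y\cdot e_\varphi)\,\chi_w(x\cdot e_\varphi^\perp-h)\,\chi_w(y\cdot e_\varphi^\perp-h).$$

Let $(\ell_0,s,t)$ be the line coordinates of this trip. Since $I_v$ and $I_{v'}$ are separated, only lines within $O(w)$ of $\ell_0$ contribute. Outside an $O(w)$-neighborhood of the boundary of $R\times I_v\times I_{v'}$, the factor $\Psi$ equals $\Psi(\ell_0,s,t)+O(w)$.

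The product of the two kernels is smooth at scale $w$. By Poisson summation, its lattice sum near $\ell_0$ equals its integral up to $O(1/\theta)$. The map from $(\varphi,h)$ to the two offsets has Jacobian $(y-x)\cdot e_\varphi$, so that integral is $(1+O(w^2))/(t-s)$.

We thus recover the original density $\Psi/(t-s)$ up to $O(w)$. In the boundary neighborhood both densities are bounded, which proves the claim.

*Step 2: Making the stops independent.* Fix a lattice line $\ell$, and cut each $I_v$ into $\lceil\theta^\varepsilon\rceil$ equal parts. On each resulting sub-box, rescale the positions to $\xi_v\in[-1,1]$. Replace $\psi(\ell,\cdot)$ by its Taylor polynomial of degree $\lceil1/\varepsilon\rceil$, with error $O(1/\theta)$.

The constant term $\psi_0$ is bounded below, and the other coefficients are $O(\theta^{-\varepsilon})$. The polynomial is therefore $\psi_0$ times the average of $O(1)$ functions
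$$1\pm\prod_{v\in S}\beta\xi_v^{n_v},\qquad\emptyset\ne S\subset V,\quad0\le\beta\le\tfrac12 .$$
Each of these is the average of the products $\prod_{v\in S}(1\pm\beta\xi_v^{n_v})$ over all choices of signs with the prescribed product.

The modified plan is now a sum of *pieces*. In each piece the stops are independent, and each stop has a product law $\nu_v$ on a rectangle of length at most $1$ and width $2w$. After multiplication by $\theta$, a piece has mass
$$M\asymp\theta\,(w\theta^{-\varepsilon})^2\,\theta^{-\varepsilon|V|}.$$
These masses sum to $O(\theta)$. Our choice of $b$ gives $2\theta^\varepsilon N_0^{1+\sigma}\le M\le\theta$ for large $\theta$.

Take independent Poisson processes for all edges of all pieces. Their total intensity is within $O(\theta w)$ of $\theta p$ in $L^1$. So their union can be coupled with $\Lambda^\theta$ to differ in $O(\theta w)$ trips in expectation.

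*Step 3: Forming groups.* At level $j$, cut each rectangle at quantiles of $\nu_v$ into $b^{2T-j}$ parts along the line and $b^{T-j}$ parts across it. The cells have average diameter at most $3w^2b^j$. Apply Lemma 4.3 to each of the $O(\theta)$ pieces. If it fails for some piece, serve all trips by Proposition 3.1; this contributes $O(1)$ in expectation.

Serve a copy by visiting its cells in order along the line, with drop-offs before pickups in each cell. This respects the capacity.

Let $d$ be the sum of the diameters of these cells. The stops are a fixed distance apart along the line and within $w$ of it. So the length of the path, and the total trip length of each seat, both equal the distance from the first stop to the last up to $O(w^2+d)$. The second term of the defect is $O(d)$. The copy therefore has defect $O(w^2+d)$.

The level-$j$ copies of a piece have total defect
$$O(Mb^{-j}/N_j)\cdot N_j\cdot O(w^2b^j)=O(Mw^2).$$
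Summing over levels and pieces gives $O(\theta w^2)$.

Discard every copy that contains a trip outside $\Lambda^\theta$. In expectation, $O(\theta w)$ trips of $\Lambda^\theta$ remain unserved. By Proposition 3.1 and Jensen's inequality, they can be grouped with expected defect $O((\theta w)^{3/4})$. This is $O(\theta w^2)$ because $w\ge\theta^{-1/5}$.

Lemma 2.2 now gives $X(\theta)=O(\theta w^2)=O(\theta^{\kappa(p)+(L+4)\varepsilon})$, and $\varepsilon$ was arbitrary. ∎

### 4.4 Conditions on the demand alone

Regularity refers to a solution of the fluid program. We now give a sufficient condition that involves only the demand and its index.

A *grid* is a finite partition of each of the $\varphi$, $h$ and position axes into intervals. Its trip cells have the form $R\times I\times J$. Call $p$ *zonal* if both of the following hold:

- It vanishes on all trips shorter than some $\lambda>0$.
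- On each cell of some grid, it either vanishes or extends to a strictly positive $C^\infty$ function on the closed cell.

These are the piecewise smooth zone-to-zone demands of the introduction. Call $p$ *stable* if $\sigma((1+g)p)=\sigma(p)$ for all measurable $g$ with $\|g\|_\infty$ small enough. Stability says that $p$ is not on the boundary between two regimes, among demands with its support.

**Theorem 4.5.**

*(a) Every stable zonal demand with $\sigma(p)<1$ is regular. Hence $X(\theta)=\theta^{\kappa(p)+o(1)}$ for every stable zonal demand.*

*(b) Every bounded demand is an $L^1$-limit of regular demands with the same index.*

*Proof.* (a) Let $\sigma=\sigma(p)$, and let $A$ be the union of the cells on which $p>0$. Call a run or box *admissible* if its index is at most $\sigma$ and all its trips lie in $A$. Admissible runs have at most $L=\lceil c/\lambda\rceil$ trips.

Refine the grid by cutting each position interval into $10L$ pieces. Let $\mathcal B$ be the finite set of separated admissible boxes of the refined grid. We show that these boxes can correct any small error in a trip marginal.

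*Step 1: Spanning.* Fix a cell $R$ of lines. A *type* is a pair $(I,J)$ of refined intervals with $R\times I\times J\subset A$. The *type vector* of a box counts its edges by type. We claim that the type vectors of the boxes of $\mathcal B$ over $R$ span the whole space.

If not, some nonzero function $g$ of the type sums to zero on each of these boxes. Take any admissible box over $R$ in the refined grid. Keep its start and end intervals, and let each inner stop range over the pieces of its original interval.

The sum of $g$ has one term per seat. Any two choices for one seat can be completed to separated boxes by a common choice for the other seats, since each stop must avoid at most $6L$ pieces. So each seat's term is constant, and the sum is always zero.

Extend $g$ by zero to other lines. It then sums to zero on every admissible run. Hence $\int gq=0$ for every density $q$ supported in $A$ with $\sigma(q)\le\sigma$. By stability, this applies to both $p$ and $(1+\eta g)p$ for small $\eta$. We obtain $\int g^2p=0$, a contradiction.

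*Step 2: Correction.* We claim that every function $f$ on $A$ that is smooth on the closed cells of some grid is the trip marginal of signed densities on the boxes of $\mathcal B$. These densities are piecewise smooth and bounded by $C\|f\|_\infty$, where $C$ depends only on $\mathcal B$.

Work in line coordinates, with the uniform probability measure on each interval. On each type, write
$$f=f_0(\ell)+f_I(\ell,s)+f_J(\ell,t)+f_{IJ}(\ell,s,t),$$
where each term has mean zero in every position on which it depends. We realize the terms separately.

- By Step 1, the vector of values $f_0(\ell)$ is a combination of type vectors, with coefficients linear in those values. Use the coefficients as densities on the corresponding boxes.
- Fix an interval $I$, and consider only the types with an end at $I$. The restricted type vectors still span. Express the vector of values $f_I(\ell,s)$ through the nonzero ones in the same way. Put each coefficient on its box, as a function of the position of the unique stop in $I$. It has mean zero, so it affects only the edges at that stop.
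- Put $f_{IJ}$ on any box containing the type $(I,J)$. It affects only that edge, because the shape is a simple graph.

*Step 3: Building the plan.* Let $Q_0$ be Lebesgue measure on the boxes of $\mathcal B$. Choose $\eta>0$ small, and then $\eta'>0$ much smaller. Approximate $p-\eta p_{Q_0}$ uniformly to within $\eta'$ by a density $q$ that is constant, in line coordinates, on the cells of a finer grid. By stability, $\sigma(q)=\sigma$.

Average nearly complete plans for $q$ over the boxes of this finer grid. This shows that $q$ lies in the closure of the cone generated by the marginals of finitely many uniform admissible boxes. Such a cone is closed, so $q$ is a nonnegative combination of these marginals.

Subdivide these boxes finely, and discard the sub-boxes that are not separated. Two stops that collide are never the two ends of one trip. A sufficiently fine subdivision therefore changes the marginal by at most $\eta'$, uniformly. Call the resulting plan $Q_1$.

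The error $p-p_{Q_1}-\eta p_{Q_0}$ is piecewise smooth and of size $O(\eta')$. Add its correction from Step 2 to $\eta Q_0$. The densities stay strictly positive. Cutting the boxes along the grid lines shows that $p$ is regular.

(b) We first show that the index cannot decrease under a small $L^1$ change. Let $\|p-p'\|_1\le\eta$, and take a plan with marginal at most $p'$. Retain each trip of each run independently with probability $\min(1,p/p')$, and keep the runs all of whose trips are retained. The resulting plan has marginal at most $p$.

The lost runs have mass at most $\eta$, and each has at most $c/\lambda$ trips of length at least $\lambda$. Hence, for every $\sigma'\in\Sigma$ and $\lambda>0$,
$$\mathrm{cov}_{\sigma'}(p)\ge\mathrm{cov}_{\sigma'}(p')-c\eta/\lambda-\eta-O(\lambda^2),$$
with a constant depending only on $p$. Apply this to the largest $\sigma'$ below $\sigma(p)$. It follows that $\sigma(p')\ge\sigma(p)$ once $\eta$ is small.

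Now take a plan of index at most $\sigma(p)$ that covers almost all of $p$. After discarding little mass, it has finitely many shapes, its trip lengths are bounded below, and its stops are bounded away from $\partial\mathcal C$.

Average it over the boxes of a fine grid. This replaces its marginal by cell averages, which converge to it in $L^1$. Subdivide further, discard the boxes that are not separated, and normalize. The resulting demand $p'$ is arbitrarily close to $p$ and has index at most $\sigma(p)$. So $\sigma(p')=\sigma(p)$, and $p'$ is regular. ∎

**Corollary 4.6 (Scaling of the PoF).** *Fix $c\ge2$ and positive shares for $k\ge2$ firms. For every bounded demand,*
$$\bar\gamma^\theta=\Omega(\theta^{\kappa(p)})\qquad\text{and}\qquad\limsup_{\theta\to\infty}\gamma^\theta/\theta^{\kappa(p)}>0 .$$
*If $p$ is regular, or stable and zonal, then $\gamma^\theta\le\theta^{\kappa(p)+o(1)}$ and $\bar\gamma^\theta=\theta^{\kappa(p)+o(1)}$. If $\sigma(p)=1$, then $\bar\gamma^\theta=\Theta(\theta^{3/4})$.*

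*Proof.* Since $X(t)=O(t^{3/4})$, the integral defining $\bar\gamma^\theta$ converges. A change of variables gives
$$\bar\gamma^\theta=\theta\sum_a\rho_a\int_{\rho_a\theta}^{\theta}\frac{X(t)}{t^2}\,dt .$$
The bounds on $\bar\gamma^\theta$ now follow from Theorems 4.2, 4.4 and 4.5. If $\gamma^\theta$ were $o(\theta^{\kappa(p)})$, the same would hold for $\bar\gamma^\theta$. Finally, $\gamma^\theta\le\sum_aX(\rho_a\theta)$. ∎

## 5. Examples

### 5.1 Corridors

Fix $m\ge2$. Take a rectangle $R$ of lines and disjoint closed intervals $I_0<\dots<I_{2m-1}$ of equal length, with all the corresponding points inside $\mathcal C$.

The demand $p_m$ has trips only between consecutive zones. In line coordinates, its density on $R\times I_{j-1}\times I_j$ is proportional to $1+\min(j,2m-j)$. The load thus rises toward the middle of the corridor and then falls.

**Proposition 5.1.** *The demand $p_m$ is stable and zonal, with index $(c-1)/(cm-1)$. For $p_m$, and for each normalized perturbation $(1+g)p_m$ with $g$ smooth and $\|g\|_\infty$ small,*
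$$X(\theta)=\theta^{\frac{3(cm+c-2)}{5cm+3c-8}+o(1)},$$
*and the same holds for $\bar\gamma^\theta$.*

*Proof.* Let $q=(1+g)p_m$, with $g$ measurable and uniformly small. Every run supported by $q$ has shape $(j,\dots,j)$ for some $j$, and so has index $(c-1)/(cj-1)$.

Call the trips from $I_{m-1}$ to $I_m$ *middle trips*. In a run with $j\ge m+1$, they make up at most a fraction $1/(m+1)$ of the trips. Under $p_m$ their share is $(m+1)/(m^2+2m-1)$, which is strictly larger. The same is true under $q$, so $\sigma(q)\ge(c-1)/(cm-1)$.

For the reverse inequality, work on one line. Under $q$, the departure density exceeds the arrival density at every point of $I_0,\dots,I_{m-1}$. Extend each middle trip backward as follows. At its origin, continue with probability equal to the ratio of arrivals to departures. If so, draw an arriving trip from its conditional law, and repeat. Extend forward in the symmetric way. The resulting chains have trip marginal exactly $q$.

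Let $A$ and $B$ be the numbers of the first and last zones of a chain. For $g=0$ and $1\le a\le m-1$, conditionally on the middle trip,
$$\mathbb P(A\ge a)=\frac{m-a}{m+1}<\frac{m-a+1}{m+1}=\mathbb P(B-m\ge a).$$
The inequality persists uniformly for small $g$. We can therefore couple the two extensions so that $B-A\ge m$.

Filling all $c$ seats with the same chain, at weight $1/c$, gives a plan for $q$ of index at most $(c-1)/(cm-1)$. So all such $q$ have this index, and the smooth small perturbations are stable and zonal. Apply Theorem 4.5(a) and Corollary 4.6. ∎

### 5.2 Demand spread over the whole city

**Proposition 5.2.** *If $p$ is continuous and strictly positive on $\mathcal C\times\mathcal C$, then $\sigma(p)=1$.*

*Proof.* A run of index below $1$ has at least $2c-1$ trips. At most $c$ of them cross the midpoint of the chord of $\mathcal C$ on which it lies. So if $\sigma(p)<1$, the crossing trips have share at most $c/(2c-1)\le2/3$ on every set of lines of positive mass.

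If $p$ is constant along a chord, the weight $t-s$ makes that share $3/4$. It still exceeds $2/3$ if $p$ varies by a factor below $3/2$, which holds on all sufficiently short chords.

Short chords carry positive mass. To see this, enclose $\mathcal C$ in a disc whose boundary touches it. Take lines through interior points of $\mathcal C$ near the contact point, in directions close to the tangent. This gives a contradiction. ∎

## 6. Insights and Policy Implications

### 6.1 Insights

Pooling has no counterpart of the fragmentation-resilient regime of [14] in this model. For every bounded density, the averaged PoF grows faster than $\theta^{3/5}$. The loss per rider still tends to zero, but more slowly than without pooling. An assessment of competition that counts only empty-vehicle rebalancing therefore misses the dominant term in a large market.

The regime depends on the opportunities to hand over seats. A demand has a low index when riders tend to board where other riders traveling along the same line get off. Exact balance is not needed: the corridors of Section 5.1 are unbalanced in every zone, and their exponents survive perturbation.

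The index is set by the least favorable part of the demand. Proposition 5.2 shows that a small mass of trips near the edge of the city can fix the asymptotic exponent. The intermediate regimes are thus most relevant to services with a restricted set of routes, such as corridor shuttles.

### 6.2 Extensions

Three questions remain open within the model. We have not removed the factor $\theta^{o(1)}$ when $\sigma(p)<1$. We have not determined the exponent for non-regular demands with $\sigma(p)<1$, where our bounds are $\theta^{\kappa(p)}$ and $\theta^{3/4}$. We also expect the lower bound on $\gamma^\theta$ to hold at every large $\theta$, but have proved it only on average and along a sequence.

Beyond the model, time windows would add a coordinate to each handover, and street networks would change the cost of a sideways offset. Strategic pricing would let firms influence the demand, and with it the index.

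## 7. Conclusions

We have studied the cost of dividing a ride-pooling market in a static planar model with fixed capacity. A fluid linear program assigns each bounded demand an index, and the index gives a lower bound on the overhead. For regular demands, and for stable zonal demands, it gives the exact growth exponent of both the overhead and the averaged Price of Fragmentation. Infinitely many such exponents occur, and they accumulate at $3/5$.

## Appendix A. Proof of the Assembly Lemma

We use two published results.

**Polynomial concentration [8].** Let $Y$ be a multilinear polynomial of degree at most $D$, with nonnegative coefficients, in $n$ independent Bernoulli variables. Let $E'$ be the largest expectation of a partial derivative of $Y$ of order at least one, and put $E=\max(E',\mathbb EY)$. Then for $t>1$,
$$\mathbb P\big(|Y-\mathbb EY|>C_D\sqrt{EE'}\,t^D\big)\le C_D\,n^{D-1}e^{-t}.$$

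**Pseudorandom matchings [6, Theorem 1.2, for indicator weights].** Fix $L\ge2$ and $\delta\in(0,1)$, and put $\delta_1=\delta/(50L^2)$. Let $\Delta$ be large. Consider an $L$-uniform hypergraph with degrees at most $\Delta$, codegrees at most $\Delta^{1-\delta}$, and at most $\exp(\Delta^{\delta_1^2})$ edges. Specify at most $\exp(\Delta^{\delta_1^2})$ sets $W$ of edges, each of size at least $\Delta^{1+\delta}$. Then some matching contains $(1\pm\Delta^{-\delta_1})|W|/\Delta$ edges of every specified set $W$.

*Proof of Lemma 4.3.* Let $H$ have $L$ edges. It is a simple graph, since its index is below $1$. Set
$$\eta=\theta^{-\varepsilon/3},\qquad\delta=\frac{\varepsilon}{4L},\qquad\delta_2=\frac{\varepsilon\delta}{50L^2},$$
and take $T\ge2/\delta_2$.

Split the trips into independent Poisson batches $0,\dots,T$, with intensities $M_j=M_0b^{-j}$ summing to $M$. Then $M/2\le M_0\le M$. Put
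$$K_j=M_j/N_j=K_0b^j,\qquad G_j=K_j/N_j^\sigma=G_0b^{(1+2\sigma)j}.$$
By hypothesis, $K_j\ge G_j\ge\theta^\varepsilon$.

At stage $j$ we form level-$j$ copies. Trips of batch $j$ are *fresh*, and unused trips of earlier batches are *old*. We drop the subscript $j$ from $N$, $K$ and $G$. The number of fresh trips of a given type between two given cells has mean $q=K/N$.

*Step 1: The old trips.* We maintain three properties at the start of each stage.

1. Each cell meets at most $K/(4L)$ old trips of each type.
2. Each cell $a$ has a number $d(a)\in[0,1/(4L)]$ such that it meets $(d(a)\pm\eta)K$ old trips of every type incident to its vertex.
3. At most $4G^2\theta^{-\varepsilon}$ old trips of one type join any two cells.

Property 1 is trivial at stage $0$, and Step 4 proves it for the next stage.

For property 2, each earlier copy used one trip of every type at a given vertex, all within one cell. So the differences between the counts of these types in $a$ are the same as before any copies were removed. Those original counts are Poisson with a common mean of at most $M/N$, and
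$$\sqrt{M/N}\le\sqrt2\,\theta^{-\varepsilon/2}K.$$
Poisson tail bounds and property 1 give property 2.

For property 3, the mean number of trips of one type joining two cells, over all batches, is
$$M/N^2\le2G_0b^{4j-3T(1-\sigma)}\le2G_0b^{(1+3\sigma)j}\le2G^2/G_0\le2G^2\theta^{-\varepsilon}.$$
Since $G^2\theta^{-\varepsilon}\ge\theta^\varepsilon$, Poisson tail bounds apply again.

We now condition on the earlier stages. The old trips of one type can be counted at either end, and $H$ is connected. So there is $\bar d\in[0,1/(4L)]$ such that the average of $d(a)$ over the cells of each vertex is $\bar d+O(\eta)$.

*Step 2: A hypergraph with equal expected degrees.* Form an $L$-uniform hypergraph whose vertices are the old and fresh trips. Its edges are level-$j$ copies, retained independently as follows.

- A copy with two or more old trips is never retained.
- A copy with exactly one old trip is retained with probability $1/2$.
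- A copy with only fresh trips, using cells $(a_v)$, is retained with probability $\omega/2$, where
$$\omega=1-(L-1)\bar d-\sum_{v\in V}(\deg v-1)\big(d(a_v)-\bar d\big)\in\big[\tfrac14,\tfrac74\big].$$

Put $\Delta=\frac12N^{|V|-2}q^{L-1}$. An old trip has expected degree exactly $\Delta$.

Consider a fresh trip of type $vv'$ joining cells $a$ and $a'$. In a copy with one old trip, the old type meets $v$, meets $v'$, or meets neither. Each such type contributes $\Delta d(a)$, $\Delta d(a')$ or $\Delta\bar d$, respectively, up to $O(\eta\Delta)$. These contributions sum to $(Z+O(\eta))\Delta$, where
$$Z=(L-1)\bar d+(\deg v-1)(d(a)-\bar d)+(\deg v'-1)(d(a')-\bar d).$$
Averaging $\omega$ over the cells of the other vertices shows that the copies with only fresh trips contribute $(1-Z+O(\eta))\Delta$. Every expected degree is therefore $(1+O(\eta))\Delta$.

*Step 3: Concentration.* For a subgraph $F\subset H$ with $e_F\ge1$ edges and $v_F$ vertices, none isolated, let
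$$\Phi(F)=N^{v_F-2}q^{e_F-1}=K^{e_F-1}N^{-(e_F-v_F+1)}.$$
If $F$ contains exactly $s\ge2$ complete seats, then $e_F-v_F+1\le s-1\le\sigma(e_F-1)$. Otherwise $F$ is a forest. In both cases,
$$\Phi(F)\ge G^{e_F-1}.\tag{2}$$
In particular, $\theta^\varepsilon\le2\Delta=\Phi(H)\le\theta^{L-1}$.

Fix at least two trips of distinct types, forming a subgraph $F$. We bound the expected number of ways to complete them to a copy with at most one old trip.

- Completions by fresh trips contribute at most $\Phi(H)/\Phi(F)\le2\Delta\theta^{-\varepsilon}$.
- Suppose the completion has an old trip whose type has an end outside $F$. Summing over the cell at that end and using property 1 gives the same bound.
- Suppose it has an old trip of a type $f$ with both ends in $F$. By property 3, the contribution is at most $4G^2\theta^{-\varepsilon}\Phi(H)/\Phi(F+f)$. Since $F+f$ has at least three edges, (2) bounds this by $8\Delta\theta^{-\varepsilon}$.

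Replace each fresh Poisson count by a sum of $\theta^C$ independent Bernoulli variables with the same total mean. Each variable represents a potential trip. For a large constant $C$, this changes the joint law by $O(\theta^{-4})$ in total variation.

The degree of each old or potential trip is a polynomial in these variables and the retention indicators. A derivative with respect to trip variables has expectation $O(\Delta\theta^{-\varepsilon})$, by the bounds above. A derivative involving a retention indicator is at most $1\le2\Delta\theta^{-\varepsilon}$. The same estimates apply to the codegrees and their derivatives.

Apply polynomial concentration with $t=\log^2\theta$, and take a union bound. With probability $1-O(\theta^{-4})$, all degrees are $(1+O(\eta))\Delta$ and all codegrees are at most $\eta\Delta$. We may also assume that each cell meets between $K/2$ and $2K$ available trips of each incident type.

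*Step 4: The matching.* Apply the matching theorem with degree bound $(1+O(\eta))\Delta$. The codegree condition holds because $\Delta^\delta\le\theta^{\varepsilon/4}$.

For each cell $a$, specify the set $W_a$ of hyperedges that use it. If $a$ meets $n$ available trips of one incident type, then $|W_a|=(1+O(\eta))n\Delta$. This is large enough, since $n\ge\theta^\varepsilon/2$. The numbers of hyperedges and of cells are polynomial in $\theta$.

The resulting matching uses each cell at most $2K=O(Mb^{-j}/N_j)$ times. It leaves $O(\theta^{-\delta_2}K)$ trips of each type at each cell.

A cell of the next level is a union of $b^2$ current cells, and $K_{j+1}=bK_j$. It therefore meets $O(b\theta^{-\delta_2})K_{j+1}$ old trips of each type. Since $b\le\theta^{1/T}\le\theta^{\delta_2/2}$, property 1 holds at the next stage.

After stage $T$, the number of unused trips is $O(N_TK_T)=O(Mb^{-T})$. There are $T+1$ stages, so the total failure probability is $O(\theta^{-3})$. ∎
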